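# Exact Worst-Case Complexity of the Trust-Region Method with Inexact Hessian Matrix, Gradient, and Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Hsieh and Tao showed that their stochastic trust-region method (STR) reaches an $(\epsilon,\epsilon_H)$-optimal point in $\mathcal O(\max\{\epsilon^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\})$ iterations, which is $\mathcal O(\epsilon^{-5/2})$ when $\epsilon_H=\sqrt\epsilon$. We determine the worst case of STR up to constant factors, as a function of its three error levels, with matching examples in two and three dimensions. The bound cannot be improved as stated, but attaining it requires both gradient errors and a radius that never grows. With exact gradients, the mixed term disappears even for the classical trust-region method. When the subproblems are solved exactly, the decisive quantity is the margin by which the correction in STR's ratio test exceeds the actual error in the function values. For $\epsilon_H=\sqrt\epsilon$, the complexity falls from $\Theta(\epsilon^{-2})$ at zero margin to $\Theta(\epsilon^{-3/2})$ at a margin of order $\sqrt\epsilon$. Thus a term introduced to absorb noise can make the method optimal. For finite sums, this rate holds with fixed sample sizes.

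## I. Introduction

The subject of this paper is the non-convex problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f$ has a Lipschitz Hessian. For large $n$, the value, gradient and Hessian of $f$ are replaced by estimates $h$, $g$ and $B$. The method STR of Liu et al. [1] builds a quadratic model $m_k$ from these estimates and judges a trial step $s_k$ by the corrected ratio

$$\hat\rho_k=\frac{h(x_k)-h(x_k+s_k)-2\epsilon_h\|s_k\|^2}{m_k(0)-m_k(s_k)}.\tag{2}$$

The subtracted term ensures that an accepted step decreases $f$ itself. For gradient tolerance $\epsilon$ and curvature tolerance $\epsilon_H$, Theorem 1 of [1] bounds the number of iterations by

$$\mathcal O(\max\{\epsilon^{-2}\epsilon_H^{-1},\epsilon_H^{-3}\}).\tag{3}$$

The best bound stated in [1] for cubic regularization already matches the general lower bound $\Omega(\epsilon^{-3/2}+\epsilon_H^{-3})$ of [3], [4]. The bound (3) does not, and we ask how far it can be improved.

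Let $\epsilon_g$ and $\epsilon_B$ bound the gradient and Hessian errors. Let $\epsilon_f\|s_k\|^2$ bound the function error, and define the *margin* $\nu=\epsilon_h-\epsilon_f\ge0$. Under the assumptions stated below, the worst cases are as follows.

- **Cauchy and negative-curvature steps.** With $A=\epsilon_g^2/(\epsilon^2\epsilon_H)$, the number of iterations is $\Theta(\Psi\epsilon^{-2}+\epsilon_H^{-3})$. Here $\Psi=1+A$ if the radius never grows, and $\Psi=\log(2+A)$ if it grows after successes.
- **Exact steps.** With $\beta=\epsilon+\epsilon_B^2$, the number of iterations is
$$\Theta\Big(\frac1{\epsilon^2}\Big(\epsilon_h+\frac{\beta}{\beta+\nu}\Big)+\frac1{\epsilon_H^3}\Big).$$

These formulas yield three contributions.

- An example shows that (3), including its mixed term $\epsilon^{-2}\epsilon_H^{-1}$, is sharp in the error model of [1].
- The mixed term is caused by gradient errors alone. With exact gradients, the classical method needs only $\mathcal O(\epsilon^{-2}+\epsilon_H^{-3})$ iterations.
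- With exact steps and a suitable margin, STR attains the optimal order. No line of the algorithm has to change.

Section II reviews earlier work and Section III fixes the setting. Section IV states the two theorems, Section V treats sub-sampling, and Section VI concludes. The proofs and examples are in the appendices.

## II. Related Works

Cartis, Gould and Toint [5] proved (3) for the classical trust-region method and showed that the term $\epsilon_H^{-3}$ is sharp. Xu et al. [6] and Yao et al. [7] extended the bound to inexact Hessians and gradients, and the same counting argument is used in recent work [8]. Curtis, Lubberts and Robinson [9] and Gratton, Royer and Vicente [10] removed the mixed term by changing the algorithm. The conclusion of [9] leaves open how to obtain such a bound with a traditional radius update. Theorem 1 does so for the number of iterations before the first optimal iterate.

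The classical method can need about $\epsilon^{-2}$ iterations because it may follow a long chain of Newton steps [11], [12]. The order $\epsilon^{-3/2}$ has been recovered, in some cases up to logarithms, by several modifications:

- a fixed small radius (see [9]);
- a cubic acceptance test with a special radius procedure [13];
- a regularized model [14];
- a ratio that involves the gradient at the trial point, due to Hamad and Hinder [15].

The last is the closest to Theorem 2. We use its observation that a short rejected step has a small gradient at its trial point. Our analysis applies this to the test (2), allows all three estimates to be inexact and redrawn after a rejection, and is matched by examples.

Other methods for noisy values add a tolerance to the numerator of the ratio [16]. The speed-up found here depends on the opposite sign in (2).

Our saddle example adapts the interpolation idea of [5]. Our Newton chain follows [11], [12], with the decrease per step tuned to the margin.

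## III. Preliminary

Norms are Euclidean or spectral, and $\epsilon$ stands for the $\epsilon_{\nabla f}$ of [1]. We fix parameters $\eta,r_1,v_0\in(0,1)$, $r_2\ge1$ and $0<\Delta_0\le\Delta_{\max}$. All constants, including those hidden by $\mathcal O$, $\Theta$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on these parameters.

**Assumption 1 (Smoothness).** The Hessian of $f$ is 1-Lipschitz, $\|\nabla^2f\|\le1$, and $f(x_0)-\inf f\le F$, where $F\ge1$.

Other smoothness constants reduce to these by rescaling $x$ and $f$.

**Assumption 2 (Approximation).** At every iteration, $B_k$ is symmetric and
$$\|g_k-\nabla f(x_k)\|\le\epsilon_g,\qquad \|B_k-\nabla^2f(x_k)\|\le\epsilon_B,\tag{4}$$
$$|h(x)-f(x)|\le\epsilon_f\|s_k\|^2\quad\text{for }x\in\{x_k,x_k+s_k\},\tag{5}$$
where $0\le\epsilon_f\le\epsilon_h$. The estimates are chosen anew at each iteration and are otherwise arbitrary.

In [1], the single symbol $\epsilon_h$ appears in both (2) and (5), so the margin is zero.

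**Assumption 3 (Tolerances).** For a sufficiently small constant $c_0>0$,
$$0<\epsilon,\epsilon_H\le c_0,\qquad \epsilon_g\le c_0\epsilon,\qquad \epsilon_B,\epsilon_h\le c_0\epsilon_H.$$

Lemma 6 of [1] restricts the errors in the same way, with explicit constants.

**Definition 1.** A point $x$ is *$(\epsilon,\epsilon_H)$-optimal*, or simply *optimal*, if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$.

The non-optimal points split into $\mathcal S_{\nabla f}=\{x:\|\nabla f(x)\|>\epsilon\}$ and the remainder $\mathcal S_H$. We need the following standard facts.

**Lemma 1** ([2, Lemma 4.3 and Theorem 4.1]). Consider $m(s)=\langle g,s\rangle+\frac12\langle s,Bs\rangle$ on the ball $\|s\|\le\Delta$. The Cauchy point $s^C$, which minimizes $m$ along $-g$ in this ball, satisfies
$$-m(s^C)\ge\tfrac12\|g\|\min\{\Delta,\|g\|/\|B\|\}.$$
For every global minimizer $s$, there is $\lambda\ge0$ with
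$$(B+\lambda I)s=-g,\qquad B+\lambda I\succeq0,\qquad \lambda(\Delta-\|s\|)=0.$$
In particular, $-m(s)\ge\lambda\Delta^2/2$ and $\lambda\ge-\lambda_{\min}(B)$.

## IV. Worst-Case Complexity of the Stochastic Trust-Region Method

**Algorithm 1 (STR [1]).** For $k=0,1,\dots$:

1. Obtain $g_k$ and $B_k$, and let $m_k(s)=\langle g_k,s\rangle+\frac12\langle s,B_ks\rangle$.
2. Compute a step $s_k$ with $\|s_k\|\le\Delta_k$.
3. Obtain $h(x_k)$ and $h(x_k+s_k)$, and form $\hat\rho_k$ by (2).
4. If $\hat\rho_k\ge\eta$ (a *success*), set $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\min\{\Delta_{\max},r_2\Delta_k\}$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=r_1\Delta_k$.

We count the tie $\hat\rho_k=\eta$ as a success in both updates. Let $T$ be the index of the first optimal iterate. The *worst case* is the supremum of $T$ over all dimensions, functions, estimates and steps allowed by the hypotheses.

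### A. Cauchy and negative-curvature steps

The analysis in [1] uses steps of the following kind, which we call *basic*. If $x_k\in\mathcal S_{\nabla f}$, then $m_k(s_k)\le m_k(s_k^C)$. If $x_k\in\mathcal S_H$, then

$$\|s_k\|=\Delta_k,\quad \langle g_k,s_k\rangle\le0,\quad \langle s_k,\nabla^2f(x_k)s_k\rangle\le v_0\lambda_{\min}(\nabla^2f(x_k))\Delta_k^2,\tag{6}$$
$$\langle\nabla f(x_k)-g_k,s_k\rangle\le(\epsilon_B+2\epsilon_h)\Delta_k^2.\tag{7}$$

Condition (7) represents the rule of [1] that $h$ and $g$ share a sample when the gradient is small. The analysis there has $\nabla h(x_k)=g_k$ and $\|\nabla^2h-\nabla^2f\|\le\epsilon_B$. Taylor's formula for $h-f$, together with (5), then gives (7). The condition is automatic for exact gradients.

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $A=\epsilon_g^2/(\epsilon^2\epsilon_H)$. With basic steps, the worst case of Algorithm 1 is
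$$\Theta\Big(F\Big(\frac{\Psi}{\epsilon^2}+\frac1{\epsilon_H^3}\Big)\Big),\qquad 
\Psi=\begin{cases}1+A,&r_2=1,\\ \log(2+A),&r_2>1.\end{cases}$$

Since [1] allows $r_2=1$ and $\epsilon_g\asymp\epsilon$, the bound (3) is sharp. Any fixed $r_2>1$ reduces its factor $\epsilon_H^{-1}$ to $\log(1/\epsilon_H)$, and no further. If $\epsilon_g\lesssim\epsilon\sqrt{\epsilon_H}$, the factor disappears.

### B. Exact steps

A step is *exact* if it is a global minimizer of $m_k$ on the trust region. Condition (7) is not required here.

**Theorem 2.** Suppose Assumptions 1–3 hold and $\epsilon_g\le c_0\epsilon_H^2$. Let $\nu=\epsilon_h-\epsilon_f$ and $\beta=\epsilon+\epsilon_B^2$. With exact steps and any $r_2\ge1$, the worst case of Algorithm 1 is
$$\Theta\Big(\frac F{\epsilon^2}\Big(\epsilon_h+\frac{\beta}{\beta+\nu}\Big)+\frac F{\epsilon_H^3}\Big).$$

The extra condition on $\epsilon_g$ follows from Assumption 3 when $\epsilon_H\ge\sqrt\epsilon$.

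The two terms in parentheses describe opposite effects. A large correction forces short steps, which costs $\epsilon_h\epsilon^{-2}$ iterations. A positive margin rejects long Newton steps that gain little, and such steps are what slow down the classical method.

**Table I. Worst case for $\epsilon_H=\sqrt\epsilon$ and fixed $F$.**

| Steps | Setting | Iterations |
|---|---|---|
| Basic | $\epsilon_g\asymp\epsilon$, $r_2=1$ | $\Theta(\epsilon^{-5/2})$ |
| Basic | $\epsilon_g\asymp\epsilon$, $r_2>1$ | $\Theta(\epsilon^{-2}\log(1/\epsilon))$ |
| Basic | $\epsilon_g\lesssim\epsilon^{5/4}$ | $\Theta(\epsilon^{-2})$ |
| Exact | $\nu\le\epsilon$ | $\Theta(\epsilon^{-2})$ |
| Exact | $\nu\ge\epsilon$ | $\Theta(\nu^{-1}\epsilon^{-1})$ |
| Exact | $\nu\asymp\sqrt\epsilon$ | $\Theta(\epsilon^{-3/2})$ |

All our examples are bounded and have bounded gradients, as [1] requires. Those with nonzero errors choose them adversarially within Assumption 2, so they do not describe a typical random sample.

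## V. Sub-sampling for Finite-Sum Minimization

In problem (1), let $g_k$, $B_k$ and $h$ be averages over independent uniform samples $\mathcal S_g$, $\mathcal S_B$ and $\mathcal S_h$, drawn with replacement at each iteration. The sample $\mathcal S_h$ is used at both $x_k$ and $x_k+s_k$.

A sample of fixed size cannot ensure (5) for arbitrarily short steps. We therefore prove the upper bound of Theorem 2 under a weaker condition, (10) below, which such a sample does satisfy.

**Corollary 1.** Suppose Assumption 1 holds, $\|\nabla f_i\|\le\kappa$ with $\kappa\ge1$, and $\|\nabla^2f_i\|\le1$. Let $\epsilon\le c_0^2$ and $\delta\in(0,1)$. Run Algorithm 1 with exact steps and $\epsilon_h=c_0\sqrt\epsilon$. There are fixed sample sizes
$$|\mathcal S_g|,|\mathcal S_h|=\mathcal O\Big(\frac{\kappa^2}{\epsilon^2}\log\frac F{\epsilon\delta}\Big),\qquad |\mathcal S_B|=\mathcal O\Big(\frac1\epsilon\log\frac{dF}{\epsilon\delta}\Big)$$
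for which, with probability at least $1-\delta$, it reaches an $(\epsilon,\sqrt\epsilon)$-optimal point in $\mathcal O(F\epsilon^{-3/2})$ iterations.

This improves the iteration bound in Corollary 1 of [1] by a factor of $1/\epsilon$, at the price of solving the subproblems exactly.

## VI. Conclusion

We have determined the worst-case iteration count of STR for two classes of steps. The bound of [1] is attained, but only through gradient errors combined with a radius that cannot recover. With exact steps, a correction that exceeds the function error by the right amount gives the optimal order. Whether truncated conjugate-gradient steps retain this order remains open.

## Appendix A. Proofs

The lemmas stated here are proved in Appendix B. Write $P_k=-m_k(s_k)$ for the predicted decrease and $D_k=f(x_k)-f(x_k+s_k)$ for the true decrease. Only iterations $k<T$ are considered.

On $\mathcal S_{\nabla f}$ we have $\|g_k\|\ge\epsilon/2$ and $\|B_k\|\le2$. Lemma 1 and (6) therefore give, for both kinds of steps,
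$$P_k\ge\tfrac{\epsilon}{16}\min\{\Delta_k,\epsilon\}\quad\text{if }x_k\in\mathcal S_{\nabla f},\tag{8}$$
$$P_k\ge\tfrac{v_0}4\epsilon_H\Delta_k^2\quad\text{if }x_k\in\mathcal S_H.\tag{9}$$
For exact steps, (9) holds whenever $\lambda_{\min}(\nabla^2f(x_k))<-\epsilon_H$.

**Lemma 2.** Let $e_k=\langle\nabla f(x_k)-g_k,s_k\rangle\le\epsilon_g\|s_k\|$.

(a) A success satisfies $D_k\ge\eta P_k+2\nu\|s_k\|^2$.

(b) A failure satisfies $(1-\eta)P_k<e_k+(\frac12\epsilon_B+4\epsilon_h)\|s_k\|^2+\frac16\|s_k\|^3$.

(c) If $S$ of the first $K$ iterations succeed and $0<\Delta\le\min\{\Delta_0,\Delta_K\}$, then $K\lesssim S+\log(\Delta_0/\Delta)$.

### A. Proof for basic steps

Put $\Delta_g=\epsilon^2/\epsilon_g\in[\epsilon,\infty]$ and $\Delta_H=\min\{\epsilon/\sqrt{\epsilon_H},\epsilon_H\}$.

**Lemma 3.** With basic steps, a failure in $\mathcal S_H$ has $\Delta_k\gtrsim\epsilon_H$. Every radius satisfies $\Delta_k\gtrsim\min\{\Delta_g,\Delta_H\}$.

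**Lemma 4.** There is a run in $\mathbb R^2$, with exact estimates and steps that are both basic and exact, for which $T\gtrsim F/\epsilon_H^3$.

**Lemma 5.** There is a run with basic steps for which $T\gtrsim F/\epsilon^2$. If $\epsilon_H\ge\epsilon$ and $A$ exceeds a constant $A_0$, there is one in $\mathbb R^3$ for which $T\gtrsim F\Psi/\epsilon^2$.

**Proof of Theorem 1.** Lemmas 4 and 5 give the lower bound. Indeed, $\Psi\lesssim1$ when $A\le A_0$, and $A/\epsilon^2\le\epsilon_H^{-3}$ when $\epsilon_H<\epsilon$.

For the upper bound, let $G=\epsilon_H\Delta_H^2=\min\{\epsilon^2,\epsilon_H^3\}$. By (8), (9) and Lemmas 2(a) and 3:

- a success in $\mathcal S_{\nabla f}$ has $D_k\gtrsim\epsilon\min\{\epsilon,\epsilon_H\}\ge G$;
- a success in $\mathcal S_H$ has $D_k\gtrsim\epsilon_H\min\{\Delta_g,\Delta_H\}^2=\min\{\epsilon^2/A,G\}$.

There are thus $\mathcal O(F/G+FA/\epsilon^2)$ successes. The logarithm in Lemma 2(c) is $\mathcal O(1/G)$. This proves the case $r_2=1$.

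Now let $r_2>1$. By Lemma 3, there is a constant $c$ such that $\Delta_0\ge c\Delta_H$ and every failure in $\mathcal S_H$ leaves a radius of at least $c\Delta_H$. Call iteration $k$ *short* if $x_k\in\mathcal S_H$ and $\Delta_k<c\Delta_H$. Short iterations succeed. Every other success has $D_k\gtrsim G$, so there are $\mathcal O(F/G)$ of those.

A maximal block of consecutive short iterations cannot start at $k=0$. It cannot follow a non-short iteration in $\mathcal S_H$, which leaves a radius of at least $c\Delta_H$. Nor can it follow a failure in $\mathcal S_{\nabla f}$, which leaves the point unchanged. Each block therefore follows a success in $\mathcal S_{\nabla f}$. Within a block the radius grows by the factor $r_2$, so the block has length $\mathcal O(\log(2+\Delta_H/\Delta_g))$.

If $\epsilon_H\ge\epsilon$, there are $\mathcal O(F/\epsilon^2)$ blocks, and $\Delta_H/\Delta_g\le\sqrt A$. If $\epsilon_H<\epsilon$, there are $\mathcal O(F/G)$ blocks, and $\Delta_H/\Delta_g\le1$. In both cases Lemma 2(c) finishes the proof. ∎

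### B. Proof for exact steps

Put
$$\mu=\sqrt\epsilon+\epsilon_B+\epsilon_h,\qquad \omega=\min\{\epsilon/\mu,\epsilon_H\},\qquad \Delta_*=c_1\omega,$$
where $c_1$ is a small constant chosen before $c_0$. For the upper bound, we replace (5) by its consequence
$$|h(x_k)-h(x_k+s_k)-D_k|\le2\epsilon_f\|s_k\|\max\{\|s_k\|,\Delta_*\}.\tag{10}$$
Under (10), Lemma 2(a) still holds when $\|s_k\|\ge\Delta_*$. Lemma 2(b) holds with the extra term $2\epsilon_h\Delta_*\|s_k\|$ on the right.

If $\epsilon/\mu<\epsilon_H$, then $\epsilon<(\sqrt\epsilon+\epsilon_H)\epsilon_H$, and so $\sqrt\epsilon<2\epsilon_H$. Hence
$$\text{either }\ \omega=\epsilon_H\le\sqrt\epsilon,\qquad\text{or }\ \omega=\epsilon/\mu\ \text{ and }\ \mu\le3\epsilon_H.\tag{11}$$

The key fact is that the radius can fall below $\Delta_*$ only at the very end of the run.

**Lemma 6.** Assume the hypotheses of Theorem 2, with (10) in place of (5), and let $\Delta_k\ge\Delta_*$.

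(a) If $\|s_k\|<\Delta_*$, then $x_k+s_k$ is optimal.

(b) If $\Delta_{k+1}<\Delta_*$, then $T\le k+\mathcal O(\log(1/\epsilon))$.

**Lemma 7.** There is a run in $\mathbb R^2$ with exact steps for which $T\gtrsim F\epsilon_h/\epsilon^2$. If $\nu\le\sqrt\beta/32$, there is one for which $T\gtrsim F\beta/(\epsilon^2(\beta+\nu))$.

We also use the following bound, where $\lambda_k$ is the multiplier in Lemma 1. It follows from $g_k+B_ks_k=-\lambda_ks_k$ and Taylor's formula:
$$\|\nabla f(x_k+s_k)\|\le\lambda_k\|s_k\|+\epsilon_g+\epsilon_B\|s_k\|+\tfrac12\|s_k\|^2.\tag{12}$$

**Proof of Theorem 2.** Lemmas 4 and 7 give the lower bound, because $\nu>\sqrt\beta/32$ implies $\beta/(\beta+\nu)\lesssim\nu\le\epsilon_h$.

For the upper bound, take any finite $K\le T$ with $\Delta_0,\dots,\Delta_K\ge\Delta_*$. By Lemma 6(b), it suffices to bound $K$. List the successes $k<K$ for which $x_{k+1}$ is not optimal. This omits at most the last success. By Lemma 6(a), each listed step has $\|s_k\|\ge\Delta_*$, so Lemma 2(a) applies. There are three cases.

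1. *$\lambda_{\min}(\nabla^2f(x_k))<-\epsilon_H$.* Then $D_k\gtrsim\epsilon_H\omega^2$ by (9).

2. *Both $x_k$ and $x_{k+1}$ lie in $\mathcal S_{\nabla f}$.* If $\lambda_k\|s_k\|\ge\epsilon/2$, then Lemma 1 gives $D_k\gtrsim\epsilon\omega$. Otherwise (12) gives $\epsilon_B\|s_k\|+\frac12\|s_k\|^2>\epsilon/4$, so $\|s_k\|\gtrsim\epsilon/\sqrt\beta$. Then (8) and Lemma 2(a) give $D_k\gtrsim\epsilon\min\{\omega,\epsilon\}+\nu\epsilon^2/\beta$.

3. *Neither case applies.* Then $x_{k+1}\in\mathcal S_H$, so the next listed success, if there is one, falls under case 1.

The listed decreases are positive and sum to at most $F$. Using (11), the number of successes is therefore
$$\lesssim F\Big(\frac1{\epsilon_H\omega^2}+\frac1{\epsilon\omega}+\frac{\beta}{\epsilon^2(\beta+\nu)}\Big)\lesssim F\Big(\frac1{\epsilon_H^3}+\frac\mu{\epsilon^2}+\frac{\beta}{\epsilon^2(\beta+\nu)}\Big).$$
This dominates the logarithms in Lemmas 2(c) and 6(b).

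It remains to bound $\mu\lesssim\epsilon_h+\sqrt\beta$. If $\nu\ge\sqrt\beta$, then $\sqrt\beta\le\epsilon_h$. Otherwise $\sqrt\beta\le2\beta/(\beta+\nu)$, since $\beta\le1$. ∎

### C. Proof for sub-sampling

**Proof of Corollary 1.** Take $\epsilon_H=\sqrt\epsilon$, $\epsilon_g=c_0\epsilon$, $\epsilon_B=\epsilon_h$ and $\epsilon_f=\epsilon_h/2$. Then $\nu\asymp\Delta_*\asymp\sqrt\epsilon$ and $\beta\asymp\epsilon$. The preceding proof gives a number $\bar T=\mathcal O(F\epsilon^{-3/2})$ such that $T\le\bar T$ whenever (4) and (10) hold in the first $\bar T$ iterations.

We use two Hoeffding inequalities for the mean of $N$ independent centered terms of norm at most $b$. For vectors, the norm of the mean exceeds $t$ with probability at most $2e^{-Nt^2/(2b^2)}$ [17]. For symmetric $d\times d$ matrices, the probability is at most $2de^{-Nt^2/(8b^2)}$ [18].

Conditionally on the past, apply these to the gradients with $(b,t)=(2\kappa,\epsilon_g)$ and to the Hessians with $(b,t)=(2,\epsilon_B)$. Conditionally also on $s_k$, apply the first to the scalars $(f_i(x_k)-f_i(x_k+s_k))/\|s_k\|$, with $b=2\kappa$ and $t=2\epsilon_f\Delta_*\asymp\epsilon$. The stated sizes make each failure probability at most $\delta/(3\bar T)$. A union bound completes the proof. ∎

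## Appendix B. Proof of Lemmas

### A. Lemmas for the upper bounds

**Proof of Lemma 2.** By (5), the numerator of (2) lies between $D_k-4\epsilon_h\|s_k\|^2$ and $D_k-2\nu\|s_k\|^2$. The upper estimate gives (a). The lower estimate gives (b), because Taylor's formula yields
$$P_k-D_k\le e_k+\tfrac12\epsilon_B\|s_k\|^2+\tfrac16\|s_k\|^3.$$
Part (c) follows from $\Delta_K\le\Delta_0r_2^Sr_1^{K-S}$. ∎

**Proof of Lemma 3.** At a failure in $\mathcal S_H$, combine (7), (9) and Lemma 2(b):
$$\tfrac14(1-\eta)v_0\epsilon_H<\tfrac32\epsilon_B+6\epsilon_h+\tfrac16\Delta_k.$$
For small $c_0$, this forces $\Delta_k\gtrsim\epsilon_H$.

Next consider a failure in $\mathcal S_{\nabla f}$. If $\Delta_k\le\epsilon$, the right side of Lemma 2(b) is at most $7c_0\epsilon\Delta_k$, which contradicts (8). Hence $\Delta_k>\epsilon$ and
$$\epsilon^2\lesssim\epsilon_g\Delta_k+\epsilon_H\Delta_k^2+\Delta_k^3.$$
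It follows that $\Delta_k\gtrsim\min\{\Delta_g,\epsilon/\sqrt{\epsilon_H},\epsilon^{2/3}\}$. Moreover,
$$\epsilon^{2/3}=(\epsilon/\sqrt{\epsilon_H})^{2/3}\epsilon_H^{1/3}\ge\Delta_H.$$
The radius shrinks only at failures, and then by the factor $r_1$, so the claim follows. ∎

**Proof of Lemma 6.** Let
$$\sigma=\epsilon_g+(\epsilon_B+\epsilon_h)\Delta_*+\Delta_*^2,\qquad \tau=\frac{6\sigma}{(1-\eta)r_1^2}.$$
Since $\Delta_*\le\sqrt\epsilon$, we have $\sigma\le\epsilon_g+\mu\Delta_*\le(c_0+c_1)\epsilon$. By (11) and the two bounds on $\epsilon_g$, we also have $\epsilon_g\le3c_0\epsilon_H\omega$. Hence $\sigma\le(3c_0/c_1+2c_0+c_1)\epsilon_H\Delta_*$. Choosing $c_1$ and then $c_0$ small gives
$$\tau\le\tfrac{r_1}{20}\min\{\epsilon,\epsilon_H\Delta_*\},\qquad \epsilon_B+\Delta_*\le\epsilon_H/2.\tag{13}$$
By Lemma 2(b), in its form under (10),
$$P_i\le\tau\Delta_i\quad\text{at every failure with }\Delta_i\le\Delta_*/r_1.\tag{14}$$

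(a) The step is interior, so $\lambda_k=0$ and $B_k\succeq0$. By (12), the gradient at $x_k+s_k$ has norm at most $\sigma\le\epsilon$. The least Hessian eigenvalue there is at least $-\epsilon_B-\Delta_*\ge-\epsilon_H$.

(b) Iteration $k$ fails, and $\Delta_*\le\Delta_k<\Delta_*/r_1$. Lemma 1, (13) and (14) give
$$-\lambda_{\min}(B_k)\le2\tau/\Delta_k\le\epsilon_H/10.$$
By (13), every point within $\Delta_*$ of $x_k$ satisfies the curvature condition of Definition 1. As $x_k$ is not optimal, it lies in $\mathcal S_{\nabla f}$.

By (8), (13) and (14), the failures at this point cannot continue once the radius is at most $\epsilon$. The first success $j>k$ thus has $j-k=\mathcal O(\log(1/\epsilon))$.

Iteration $j-1$ failed at the same point with radius $\Delta_j/r_1$, and $s_j$ was feasible for its subproblem. The two models differ at $s_j$ by at most $2\epsilon_g\Delta_j+\epsilon_B\Delta_j^2\le\tau\Delta_j$. Since $s_{j-1}$ is exact,
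$$\tfrac12\lambda_j\Delta_j^2\le P_j\le P_{j-1}+\tau\Delta_j\le2\tau\Delta_j/r_1.$$
Therefore $\lambda_j\|s_j\|\le\epsilon/5$, and (12) gives $\|\nabla f(x_{j+1})\|\le\epsilon/5+\sigma\le\epsilon$. Since $\|s_j\|<\Delta_*$, the point $x_{j+1}$ is optimal. ∎

### B. Lemmas for the lower bounds

Estimates are exact unless stated otherwise.

**Proof of Lemma 4.** Let $M=\max\{60/r_1,5/\sqrt\eta\}$, so that $\Delta_0>M\epsilon_H$ for small $c_0$. Generate a sequence of radii from $\Delta_0$ by declaring a failure exactly when $\Delta_k>M\epsilon_H$. Let $d_1,d_2,\dots$ be the radii at the declared successes. They lie in $[60\epsilon_H,M\epsilon_H]$.

Put $u_j=d_1+\dots+d_j$ and $N=\lfloor F/(2M^2\epsilon_H^3)\rfloor$. Define
$$p(t)=-t+\frac{\sin2\pi t}{2\pi}-\frac{1-\cos2\pi t}{2\pi^2},\qquad \psi(t)=8\epsilon_H^3\Big(\cos\frac t{2\epsilon_H}-1\Big).$$
Then $p(0)=0$, $p(1)=-1$ and $|p'''|\le53$. At $t=0$ and $t=1$ we have $p'=0$ and $p''=-2$.

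Let $\varphi=\psi$ on $(-\infty,0]$, and set
$$\varphi(u_{j-1}+td_j)=\varphi(u_{j-1})+\epsilon_Hd_j^2\,p(t)\qquad(0\le t\le1,\ 1\le j\le N).$$
For $u\ge u_N$, set $\varphi(u)=\varphi(u_N)+\psi(u-u_N)$. The pieces join in a $C^2$ manner, and their second and third derivatives are bounded by 1. With $x_0=0$, the function $f(u,y)=\varphi(u)+\psi(y)$ has gap at most $((N+1)M^2+32)\epsilon_H^3\le F$. Thus Assumption 1 holds.

At each $(u_j,0)$, the gradient vanishes and the Hessian is $-2\epsilon_HI$. Every step of length $\Delta_k$ is therefore basic and exact, with $P_k=\epsilon_H\Delta_k^2$.

- If $\Delta_k>M\epsilon_H$, take $s_k=(0,\Delta_k)$. It fails, since $D_k\le16\epsilon_H^3<\eta P_k$.
- Otherwise take $s_k=(\Delta_k,0)$. It succeeds, since $\hat\rho_k=1-2\epsilon_h/\epsilon_H$.

The run follows the declared radii and visits $N+1$ non-optimal points. ∎

**A common base function.** For an absolute constant $K_0$, fix $C^3$ functions $\chi$ and $q$ such that:

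- $\chi(t)=t$ and $q(t)=t^2/4$ for $|t|\le1$;
- $|\chi|\le K_0$ and $|\chi'|,|\chi''|,|\chi'''|\le1$;
- $0\le q\le K_0$, $|q'|\le K_0$ and $|q''|,|q'''|\le1/2$.

They are obtained by tapering $\chi'$ and $q'$ slowly to zero outside $[-1,1]$. For $0<a\lesssim\epsilon$ and $b\in\{0,\epsilon_H\}$, let $W=F/(4aK_0)$ and
$$f_{a,b}(u,y,z)=-aW\chi(u/W)+q(y)-4b\,q(z).$$
We drop the coordinate $z$ when $b=0$. On the box $|u|\le W$, $|y|,|z|\le1$,
$$f_{a,b}=-au+\tfrac14y^2-bz^2.$$

For small $c_0$, we have $W\ge2\Delta_{\max}+1$, and the second and third derivatives of $f_{a,b}$ have norm at most $1/2$. From a starting point with $u=z=0$ and $|y|\le4\epsilon$, the gap is at most $F/2$.

Each run below starts at such a point and is prescribed as long as $u_k\le W/2$. Its trial points stay in the box, its iterates are not optimal, and $f(x_0)-f(x_k)\ge au_k\ge0$. Consequently,

$$\text{the prescribed run lasts until }f\text{ has decreased by at least }F/(8K_0).\tag{15}$$

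**Proof of Lemma 5.** For the first claim, use $f_{\epsilon,0}$ and start at $(0,2\epsilon)$. When $|y|=2\epsilon$, the gradient has norm $\sqrt2\epsilon$ and the Cauchy step is $(4\epsilon,-2y)$. This step preserves $|y|$, with $P_k=D_k=4\epsilon^2$ and $\hat\rho_k=1-16\epsilon_h>\eta$. Now apply (15).

For the second claim, fix $M\ge16r_2$ with $21/M^2<1-v_0$, and let $A_0=16r_2^2M^4$. Use $f_{a,\epsilon_H}$ with $a=\epsilon_g/2$, and start at $(0,4\epsilon,0)$. On the box the Hessian is $H=\operatorname{diag}(0,\frac12,-2\epsilon_H)$, so no point there is optimal.

Put $R=M\epsilon/\sqrt{\epsilon_H}=M\sqrt A\,\Delta_g$. Since $\epsilon_H\ge\epsilon$, we have $r_2R\le\min\{1,\Delta_0\}$ for small $c_0$. The run will keep $|z|\le r_2R$, which implies
$$\frac{2\epsilon_H|z|}a\le\frac{4r_2M}{\sqrt A}\le\frac1M.\tag{16}$$

*Phase I: gradient errors shrink the radius.* Here $y=4\epsilon$, so $x_k\in\mathcal S_{\nabla f}$. While $\Delta_k\ge16\Delta_g$, use
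$$g_k=(a,2\epsilon,-2\epsilon_Hz),\qquad s_k=(-\Delta_k/2,-4\epsilon,0).$$
The gradient error is $2a=\epsilon_g$, and $\|s_k\|\le\Delta_k$. The Cauchy decrease is at most $\|g_k\|^4/(2\langle g_k,Hg_k\rangle)\le5\epsilon^2$, whereas
$$P_k=4\epsilon^2+a\Delta_k/2\ge8\epsilon^2,\qquad D_k=4\epsilon^2-a\Delta_k/2\le0.$$
The step is therefore basic, and it fails.

When the radius enters $[16r_1\Delta_g,16\Delta_g)$, report $g_k=(0,2\epsilon,0)$, which (16) allows. The Cauchy step is $(0,-4\epsilon,0)$, since $\Delta_g\ge\epsilon/c_0$. It succeeds with $P_k=D_k=4\epsilon^2$. Afterwards $y=0$ and the radius is below $16r_2\Delta_g\le R/\sqrt A$.

*Phase II: small steps across the ridge $z=0$.* By (16), $\|\nabla f(x_k)\|\le\epsilon_g$. Thus $x_k\in\mathcal S_H$, and we may report $g_k=0$. Define $\theta\in[0,\pi/2)$ by $\tan\theta=2\epsilon_H|z|/a$, and take
$$s_k=(t\sin\theta,\ w,\ -t\operatorname{sgn}(z)\cos\theta),\qquad t=\sqrt{\Delta_k^2-w^2},$$
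with $\operatorname{sgn}(0)=1$. Here $w=0$ if $\Delta_k<R$, and $w=4\epsilon$ otherwise. In the latter case the phase ends after this step. All radii in the phase are at most $r_2R$, and $|z_{k+1}|\le\max\{|z_k|,\Delta_k\}$, so the bound on $z$ persists.

The choice of $\theta$ gives $\langle\nabla f(x_k),s_k\rangle=0$, so (7) holds. The exact function values are also those of the estimate $h(x)=f(x)-\langle\nabla f(x_k),x-x_k\rangle$, which has $\nabla h(x_k)=g_k$ as in [1].

From (16) and $w^2\le16\epsilon_H\Delta_k^2/M^2$, we obtain
$$P_k=D_k=-\tfrac12\langle s_k,Hs_k\rangle=\epsilon_Ht^2\cos^2\theta-\tfrac14w^2\in\big[(1-21/M^2)\epsilon_H\Delta_k^2,\ \epsilon_H\Delta_k^2\big].$$
Hence (6) holds. The step succeeds because $\epsilon_h\le c_0\epsilon_H$.

*Counting.* If $r_2=1$, the run stays in Phase II with radius below $16\Delta_g$. Each step gains at most $256\epsilon_H\Delta_g^2=256\epsilon^2/A$. By (15), $T\gtrsim FA/\epsilon^2$.

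If $r_2>1$, Phase II takes at least $\log A/(2\log r_2)$ iterations. Its gains are bounded by a geometric series with sum $\mathcal O(\epsilon_HR^2)=\mathcal O(\epsilon^2)$. It ends with $y=4\epsilon$ and radius at least $R$, so Phase I starts again. By (15), there are $\Omega(F/\epsilon^2)$ complete cycles, and $T\gtrsim F\epsilon^{-2}\log A$. ∎

**Proof of Lemma 7.** For the first claim, we may assume $\epsilon_h>0$. Use $f_{2\epsilon,0}$ and start at the origin. The exact step is $(\Delta_k,0)$, with $\hat\rho_k=1-\epsilon_h\Delta_k/\epsilon$. A success has $\Delta_k\le\epsilon/\epsilon_h$ and gains at most $2\epsilon^2/\epsilon_h$. Now apply (15).

For the second claim, we choose below a length $\ell\asymp\epsilon/\sqrt\beta$ with $\ell\ge8\epsilon$. Define $a$ by
$$a\ell=8\nu\ell^2+32\epsilon^2.$$
Since $\nu\le\sqrt\beta/32$, we have $a\lesssim\epsilon$. The iterates and steps will be
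$$x_k=(k\ell,y_k),\qquad y_k=(-1)^k4\epsilon,\qquad s_k=(\ell,-2y_k).$$
For small $c_0$, $\|s_k\|^2\le2\ell^2\le\Delta_0^2$. We arrange that $B_k\succ0$ and $B_ks_k=-g_k$, which makes $s_k$ exact.

*Case $\epsilon_B^2>\epsilon$.* Take $\ell=8\epsilon/\epsilon_B$ and $f=f_{a,0}$, so that $g_k=(-a,y_k/2)$. Report
$$B_k=\begin{pmatrix}a/\ell+16\epsilon^2/\ell^2&y_k/(2\ell)\\ y_k/(2\ell)&1/2\end{pmatrix}.$$
This matrix is positive definite and satisfies $B_ks_k=-g_k$. Its error is at most
$$8\nu+48\epsilon^2/\ell^2+2\epsilon/\ell=8\nu+\tfrac34\epsilon_B^2+\tfrac14\epsilon_B\le\epsilon_B.$$

*Case $\epsilon_B^2\le\epsilon$.* Take $\ell=M\sqrt\epsilon$ and $f=f_{a,0}+\xi$, where
$$\xi(u,y)=2\epsilon\ell\,\chi\Big(\frac y\ell\Big)\cos\frac{\pi u}\ell+\Big(\frac{a\ell}{4\pi^2}+2\epsilon^2\Big)\Big(1-\cos\frac{2\pi u}\ell\Big).$$
For $0\le j\le3$, the $j$th derivative of $\xi$ is at most an absolute constant times $(\epsilon\ell+\nu\ell^2+\epsilon^2)\ell^{-j}$. For $j=3$ this is at most an absolute constant times $1/M$. Choose $M$ large and then $c_0$ small, so that all four bounds are at most $1/4$. Then $f$ satisfies Assumption 1. Direct differentiation gives
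$$\nabla f(x_k)=(-a,y_k),\qquad \nabla^2f(x_k)=\operatorname{diag}(a/\ell,1/2).$$
Thus $s_k$ is the Newton step for the exact derivatives.

In both cases $\|\nabla f(x_k)\|\ge2\epsilon$, $D_k=a\ell$, and
$$P_k=-\tfrac12\langle g_k,s_k\rangle\le a\ell/2+16\epsilon^2.$$
Report $h(x_k)=f(x_k)+\epsilon_f\|s_k\|^2$ and $h(x_k+s_k)=f(x_k+s_k)-\epsilon_f\|s_k\|^2$. The numerator of (2) is then
$$a\ell-2\nu\|s_k\|^2\ge a\ell-4\nu\ell^2=a\ell/2+16\epsilon^2\ge P_k.$$
Every step succeeds, so the radius stays at least $\Delta_0$. Each step gains $a\ell\lesssim\epsilon^2(\beta+\nu)/\beta$, and (15) gives the claim. ∎
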